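# Audited Election: Near-Optimal Provable Defense against Data Poisoning for Stable, Asymptotically Normal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble defenses against data poisoning certify a prediction by counting the votes of many base models. Run-Off Election (ROE) showed that the models' class rankings improve these certificates. We determine how much rankings are worth for *regular* learners, whose logits on clean data satisfy a Berry–Esseen bound and are stable under the addition of one example.

Consider $N$ training examples and a test input with limiting logit gap $\Delta\gtrsim\sqrt{\log N/N}$. With three or more classes, in the worst case over regular learners, run-offs with any number of rounds tolerate only $O(N\Delta^2)$ poisons. Up to a logarithm of the ensemble size, so does every defense that sees only the models' predicted labels. The best rule on a fixed disjoint partition tolerates $\Theta(N\Delta^{3/2})$.

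We propose *Audited Election*, a polynomial-time black-box defense that uses only rankings. Given a bound on the regularity constant, it certifies $\Omega(N\Delta/\log(2/\Delta))$ poisons without knowing $\Delta$ or the attack budget. No defense, even a white-box one, can guarantee more than $O(N\Delta)$. The certificate is stochastic, as in bagging, and is valid for every base learner, regular or not.

## 1. Introduction

A poisoning adversary edits a training set in order to control the prediction on a chosen input. The main provable defenses that treat the learner as a black box are ensembles. They train many models on small subsets of the data, so that each poison reaches few models, and then hold a vote (Levine & Feizi, 2021; Jia et al., 2021; Wang et al., 2022a).

Rezaei et al. (2023) observed that a plurality vote discards most of what the models report. Their Run-Off Election uses the logits to hold a second round between the two leading classes, and gains several points of certified accuracy. They asked about elections with more rounds and about stochastic certificates. Both questions lead to a broader one: *how much robustness can be extracted from the models' rankings, and how close does this come to the best possible defense?*

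We answer this question for regular learners. Trained on $n$ clean examples, such a learner has approximately Gaussian logits, with noise of order $n^{-1/2}$ and median bias $O(1/n)$, and one more clean example moves the logits by $O(1/n)$. Softmax regression with bounded features is a standard example. Nothing is assumed about training sets that contain a poison.

Let $\Delta$ be the limiting logit gap between the best class and its closest rival at the test input. A single model needs about $\Delta^{-2}$ examples to be reliably right, so a vote among reliable models certifies about $N\Delta^2$ poisons. Table 1 shows that run-offs cannot guarantee more, while a different use of the same rankings replaces $\Delta^2$ by nearly $\Delta$.

**Table 1.** Number of poisons tolerated in the worst case over regular instances. The number of classes $m\ge3$ and the regularity constant $K\ge10$ are fixed, and $C\sqrt{\log N/N}\le\Delta\le1/2$. Section 4 defines each family of defenses.

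| Defense | Poisons tolerated |
|---|---|
| Any rule on the predicted labels of $M$ models | $O(N\Delta^2\log(3M))$ |
| Plurality, ROE, or a run-off with more rounds | $\Theta(N\Delta^2)$ |
| Best rule on the logits of a fixed disjoint partition | $\Theta(N\Delta^{3/2})$ |
| **Audited Election (rankings only, polynomial time)** | $\Omega(N\Delta/\log(2/\Delta))$ |
| Best defense of any kind | $\Theta(N\Delta)$ |

The difference is largest when $\Delta$ is near $N^{-1/2}$, the smallest gap that a model trained on all of the data resolves. Up to logarithmic factors, a run-off then tolerates $O(1)$ poisons, the best disjoint ensemble $N^{1/4}$, and Audited Election $N^{1/2}$.

Our method rests on two observations. First, a head-to-head vote between two classes favors the better class once $n\gtrsim1/\Delta$, long before any single model is reliable. First-place votes lack this property, because two noisy classes can squeeze out a better one.

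Second, although the head-to-head lead is then only about $n^{-1/2}$, a clean example also changes the vote of a model containing it by only about $n^{-1/2}$ on average. Examples with more influence can be found and discarded. After this *audit*, a narrow lead is almost as hard to overturn as a unanimous one.

**Technical challenges of auditing.** The most influential example need not be a poison. Poisons can act jointly, and they can frame a clean example by misbehaving only when it is present. We therefore track the *damage*, which is the expected change in a model's vote caused by its poisons. Whenever the audit discards a highly influential clean example, the damage falls by a factor $1-1/(4r)$, where $r$ is the number of poisons. Framing can thus waste only $O(r\log n)$ removals.

**Contributions.**

1. We propose Audited Election and give it a stochastic certificate that is computable in polynomial time and valid for every base learner (Theorems 3.3 and 3.4).
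2. For regular learners with a known regularity bound, we show that the certificate is within a logarithmic factor of the best worst-case guarantee of any defense (Theorems 4.2 and 4.4). One defense achieves this at every gap $\Delta\gtrsim\sqrt{\log N/N}$.
3. We prove the remaining rows of Table 1 (Theorems 4.4–4.6). In the worst case, reaching the optimum requires both overlapping training sets and more than the predicted labels.

### 1.1. Related work

Deep Partition Aggregation (DPA; Levine & Feizi, 2021), Finite Aggregation (Wang et al., 2022a), bagging (Jia et al., 2021) and ROE certify $O(N/n)$ poisons with models trained on $n$ examples. Wang et al. (2022b) study $N/n$ as a general limit, where $n$ is the number of examples needed for an accurate prediction. Our certificate is also $O(N/n)$, and its gain comes from using much smaller $n$. Mohgaonkar et al. (2026) improve partition certificates against label poisoning through white-box analysis of the base models. Hanneke et al. (2022) and Chornomaz et al. (2025) determine distribution-free error rates for VC classes, rather than pointwise certificates for a given learner.

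The closest work to our result on disjoint partitions is that of Minsker (2018; 2019), who controls medians of independent estimates through Berry–Esseen bounds. The positive part of Theorem 4.5 applies that idea to pairs of classes. Its exponent corresponds to the known $(r/N)^{2/3}$ error of median-of-means estimators with three moments.

In differential privacy, Linder et al. (2025) and Steinke & Steinke (2026) evaluate black-box functions on overlapping subsets. Their approach needs a number of evaluations exponential in $rn/N$, and Brown et al. (2026) obtain polynomial time for monotone statistics. Our bound for predicted labels uses the same obstacle as Steinke & Steinke: large subsets rarely avoid all poisons.

Several other ingredients have known antecedents. Iterative filtering is standard in white-box robust learning (Diakonikolas et al., 2019). Comparing two datasets through a large common subset is the resilience argument of Steinhardt et al. (2018). Feldman & Zhang (2020) estimate influence by subsampling, and our stopping rule follows Lepski (1991). It is classical that plurality run-offs can eliminate a candidate who wins every head-to-head contest (Smith, 1973).

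## 2. Preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$, and let the classes be $[m]$ with $m\ge2$. A dataset is a list $D=(z_1,\dots,z_N)$. Fix a test input $x$. The base learner takes a finite multiset $S$ of examples and a fresh random seed, and produces logits $F(S)\in\mathbb R^m$ at $x$. The model's *ballot* ranks the classes by their logits, with ties broken by index. For classes $a\ne b$, define
$$v_{ab}(S)=\Pr[a\text{ is ranked above }b]-\Pr[b\text{ is ranked above }a]\in[-1,1],$$
where the probability is over the seed. When $D$ is fixed, we identify $S\subseteq[N]$ with the examples in those positions.

**Threat model.** The adversary knows $D$, $x$ and the learner. It overwrites at most $r$ positions of $D$ with arbitrary examples. The defense draws its randomness afterwards, as in bagging.

A defense returns a class $y$ and may also issue a number $\mathrm{Cert}$. The pair is *sound* if, for every $D'$ differing from $D$ in at most $\mathrm{Cert}$ positions, an independent run on $D'$ returns $y$ with probability at least $1-\beta$. The certificates are *valid at level $\beta$* if, for every $D$, an unsound pair is issued with probability at most $\beta$.

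## 3. Proposed method: Audited Election

We first describe the election in terms of two statistics. We then give an ensemble that estimates them and derive the certificate. This section makes no assumption on the learner or the data.

### 3.1. Audited Election

The defense has parameters $K\ge1$ and $\beta\in(0,1)$. It has one round for each $n\in\{1,2,4,\dots\}$ up to
$$n_{\max}=\sqrt{\frac{N}{8\ln(2mN^3/\beta)}}.$$
In round $n$, set
$$k=N/n,\qquad p=1/k,\qquad \xi=n^{-1/2},\qquad R=\lfloor k/4\rfloor,\qquad \theta_n=70K^2\xi.$$
Note that $k\ge8$ in every round. For $W\subseteq[N]$, we write $S\sim W$ for a random subset that contains each element of $W$ independently with probability $p$.

**Definition 3.1 (Lead and influence).** For a pair of classes $a,b$, the *lead* of $a$ on $W$ and the *influence* of $i\in W$ are
$$q_{ab}(W)=\mathbb E_{S\sim W}\,v_{ab}(S),\qquad I_{ab,i}(W)=\mathbb E_{S\sim W\setminus\{i\}}\bigl|v_{ab}(S\cup\{i\})-v_{ab}(S)\bigr|.$$
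Let $J_{ab}(W)=\max_{i\in W}I_{ab,i}(W)$. We abbreviate $q_{ab}=q_{ab}([N])$ and $\tau_{ab}=J_{ab}([N])$.

Hats denote the estimates of Section 3.2. Each round has two steps.

- **Audit.** For each unordered pair $\{a,b\}$, start from $W_0=[N]$. For $s=0,\dots,R-1$, obtain $W_{s+1}$ by removing an index that maximizes $\hat I_{ab,i}(W_s)$. Let $W$ minimize $\hat J_{ab}$ among $W_0,\dots,W_R$. The *audited lead* of $a$ over $b$ is $\hat q_{ab}(W)$, and that of $b$ over $a$ is its negative.
- **Election.** A class wins the round if its audited lead over every other class exceeds $\theta_n$.

The defense returns the winner of the first round that has one, or class 1 if no round does.

We also consider an *exhaustive* audit, which minimizes $\hat J_{ab}(W)$ over all $W$ that omit at most $R$ indices. It uses the same models but may take exponential time.

### 3.2. Choice of ensemble

In round $n$, draw independent subsets $S_1,\dots,S_B\sim[N]$, where $B=\lceil32k^2n\ln(m^28^N/\beta)\rceil$. For each $j$, train $16n$ models with independent seeds on $S_j$, and as many on each set $S_j\setminus\{i\}$ with $i\in S_j$. Let $\hat v_{ab}$ be the average $\pm1$ vote of such a group of models. With $\pi_W=(1-p)^{N-|W|}$, define
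$$\hat q_{ab}(W)=\frac1{B\pi_W}\sum_{j:\,S_j\subseteq W}\hat v_{ab}(S_j),$$
$$\hat I_{ab,i}(W)=\frac k{B\pi_W}\sum_{j:\,i\in S_j\subseteq W}\bigl|\hat v_{ab}(S_j)-\hat v_{ab}(S_j\setminus\{i\})\bigr|.$$
Discarding an example thus means ignoring the groups built from subsets that contain it. The ensemble is trained once and does not depend on $x$. The number of models and the time to aggregate their ballots are polynomial in $N$, $m$ and $\log(1/\beta)$.

Call a run *accurate* if each estimate is within $\xi$ of its target, for every round, every pair, every $W$ omitting at most $R$ indices and every $i\in W$.

**Lemma 3.2.** For every dataset and test input, a run is accurate with probability at least $1-\beta$.

The proof is in Appendix A.2.

### 3.3. Calculating the certificate

The next theorem is the main technical step. It shows that nearly $k$ poisons move the audited lead by only about the influence of one original example. Its proof is in Appendix A.3.

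**Theorem 3.3 (Audit).** Fix a round and a pair $a,b$, and compute $q_{ab},\tau_{ab}$ on $D$. Let $D'$ differ from $D$ in $r$ positions, where
$$r\le\frac{k}{20\ln(e/\xi)}.$$
In every accurate run on $D'$, the audited lead of $a$ over $b$ is within $2(\tau_{ab}+\xi)$ of $q_{ab}$. For the exhaustive audit, this holds whenever $r\le R$.

To preserve a prediction $y$, we need $y$ to win some round and no rival to win an earlier one. Define the *guaranteed lead* in round $n$ as
$$L_n(y)=\min_{b\ne y}\bigl(\hat q_{yb}-2\hat\tau_{yb}\bigr)-5\xi.$$
Round $n^*$ *certifies* $y$ if $L_{n^*}(y)>\theta_{n^*}$ and $L_n(y)\ge-\theta_n$ in every earlier round. If some round certifies the returned class, the defense takes the first such round and issues
$$\mathrm{Cert}=\frac{N}{20\,n^*\ln(e\sqrt{n^*})}.$$
With the exhaustive audit it issues $\mathrm{Cert}=\lfloor N/(4n^*)\rfloor$.

**Theorem 3.4 (Prediction certificate).** For every base learner, these certificates are valid at level $\beta$.

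The proof is in Appendix A.4.

## 4. Evaluation

Our evaluation is theoretical. We bound the size of the certificate on clean data and compare it with the limits of other defenses.

### 4.1. Setting

From now on $D\sim P^N$. An *instance* consists of a learner, a distribution $P$ and a test input. Let $\Phi$ be the standard normal distribution function.

**Definition 4.1 (Regular instance).** An instance is *$K$-regular with top class $y$ and gap $\Delta\in(0,1]$* if, for every $b\ne y$, there are $\Delta_b\ge\Delta$ and $\sigma_b\in[1/K,K]$ such that $G_b=F_y-F_b$ satisfies the following for all $n\ge1$ and $S\sim P^n$.

- **(R1)** For all $t$, $\ \bigl|\Pr[G_b(S)\le t]-\Phi\bigl(\sqrt n\,(t-\Delta_b)/\sigma_b\bigr)\bigr|\le K/\sqrt n$.
- **(R2)** For $P$-almost every $z$, the seeds of the runs on $S$ and $S\cup\{z\}$ can be coupled, given $S$, so that $\Pr\bigl[|G_b(S\cup\{z\})-G_b(S)|>K/n\bigr]\le K/\sqrt n$.

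Both probabilities are over $S$ and the seeds.

For example, take well-specified softmax regression whose features are bounded and have a nonsingular second-moment matrix. Fit it by maximum likelihood over a compact convex set of identifiable parameters with the truth in its interior. Let $x\ne0$ have a unique Bayes class $y$. Then (R1) is the Berry–Esseen bound for maximum likelihood (Pfanzagl, 1973; Shao & Zhang, 2022). Condition (R2) holds because the empirical loss is strongly convex with probability $1-O(1/n)$, in which case one bounded example moves its minimizer by $O(1/n)$.

A defense *tolerates $r$ poisons at gap $\Delta$* if it returns the top class with probability at least $2/3$ on every $K$-regular instance with gap $\Delta$, under every attack of size at most $r$. Our impossibility results allow the defense to know $K$, $\Delta$ and $r$, and do not require it to issue a certificate.

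### 4.2. Results

**Theorem 4.2 (Size of the certificate).** For every $K\ge1$ there are $c_K,C_K>0$ such that the following holds. Let an instance be $K$-regular with top class $y$ and gap
$$\Delta\ge C_K\sqrt{\ln(mN/\beta)/N}.$$
With probability at least $1-2\beta$ over the data and the run, Audited Election returns $y$ with
$$\mathrm{Cert}\ge\frac{c_KN\Delta}{\ln(2/\Delta)}.$$
With the exhaustive audit, $\mathrm{Cert}\ge c_KN\Delta$.

The proof is in Appendix A.5. Together with Theorem 3.4 at $\beta=1/12$, it shows that these numbers of poisons are tolerated.

The defense depends on neither $\Delta$ nor $r$, so the theorem bounds its whole certified fraction curve.

**Corollary 4.3 (Certified fraction).** Suppose that almost every test input $X$ gives a $K$-regular instance with top class $y(X)$ and gap $\Delta(X)$. For every $r\ge0$, the probability that Audited Election fails to return $y(X)$ with $\mathrm{Cert}\ge r$ is at most
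$$2\beta+\Pr\left[\Delta(X)<C'_K\left(\frac{r\ln N}{N}+\sqrt{\frac{\ln(mN/\beta)}N}\right)\right],$$
where $C'_K$ depends only on $K$.

This follows from Theorem 4.2, since $\ln(2/\Delta)\le\ln N$ in its range.

**Limits of other defenses.** In the next three theorems, $K\ge10$ and $\Delta\le1/2$. Their proofs are in Appendix A.6.

**Theorem 4.4 (Any defense).** A defense that tolerates $r$ poisons at gap $\Delta$ has $r\le3N\Delta$, even if it reads the data and knows the learner.

A *disjoint defense* fixes a public partition of $[N]$, with parts of any sizes. It trains any number of models on each part and applies any rule to their logits at $x$.

**Theorem 4.5 (Disjoint partitions).**

1. A disjoint defense that tolerates $r$ poisons at gap $\Delta$ has $r\le4N\Delta^{3/2}$.
2. Suppose $N\Delta^2\ge C_K\ln(m/\beta)$. Use parts of size $\lceil36K^2/\Delta\rceil$, and elect the class that wins all of its head-to-head votes. On a $K$-regular instance with gap $\Delta$, with probability at least $1-\beta$, this returns the top class with a deterministic certificate of at least $c_KN\Delta^{3/2}$.

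A *run-off defense* trains models on nonempty sets of positions, which may overlap and are chosen independently of the data. In each round it counts first-place votes among the surviving classes and drops one or more classes with the lowest counts, until one remains. Plurality and ROE are the cases of one and two rounds.

A *label-only defense* may read the data and may choose subsets of it adaptively. It has no access to the learner except that, after each training run with a fresh seed, it sees the top-ranked class at $x$.

**Theorem 4.6 (Run-offs and predicted labels).** Let $m\ge3$.

1. A run-off defense that tolerates $r$ poisons at gap $\Delta$ has $r\le66N\Delta^2$.
2. A label-only defense that uses at most $M$ training runs and tolerates $r$ poisons at gap $\Delta$ has $r\le36N\Delta^2\ln(3M)$.
3. There are $c,C>0$, depending on $K$ and $m$, such that if $N\Delta^2\ge C$, every run-off on a suitable disjoint partition tolerates $cN\Delta^2$ poisons.

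**Role of the third class.** The first two bounds are worst-case statements, and they use inputs at which at least three classes are nearly tied. With two classes a label is already a ranking, so Theorem 4.2 needs only labels.

## 5. Conclusion

For regular learners and at least three classes, rankings raise the worst-case tolerance of polynomial-size black-box ensembles from about $N\Delta^2$ to the optimal order $N\Delta$. Adding elimination rounds does not achieve this. Audited Election achieves it, up to a logarithm in polynomial time, by combining head-to-head votes with an audit of influential examples.

Our ensemble is far too large for practice as specified, and we report no experiments. Its certificate is valid for deep networks, but we do not claim that they are regular. It remains open whether the logarithm can be removed in polynomial time, and whether a polynomial-size ensemble can reach the same radius with a deterministic certificate.

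## A. Proofs

We begin with three elementary lemmas. We then prove the results of Section 3, the bound on the certificate's size, and the limits of other defenses.

### A.1. Preliminaries

When a round and a pair of classes are fixed, we drop the subscript $ab$.

**Lemma A.1 (Removing examples).** Let $A\subseteq W$ with $|A|\le k/2$. Then:

1. $I_i(W\setminus A)\le2I_i(W)$ for every $i\in W\setminus A$.
2. $|q(W)-q(W\setminus A)|\le\mathbb E_{S\sim W}|v(S)-v(S\setminus A)|\le2p|A|\,J(W)$.

*Proof.* Removing $A$ from $W$ amounts to conditioning on $S\cap A=\emptyset$. This event has probability $(1-p)^{|A|}\ge1/2$, so conditioning at most doubles the expectation of a nonnegative function. This proves part 1.

For part 2, $S\setminus A$ is distributed as a sample from $W\setminus A$, which gives the first inequality. Write $A=\{i_1,\dots,i_u\}$ and remove these indices from $S$ one at a time. The expected absolute change of $v$ at step $j$ is $p\,I_{i_j}(W\setminus\{i_1,\dots,i_{j-1}\})$. By part 1, this is at most $2pJ(W)$. ∎

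**Lemma A.2 (Regular votes).** On a $K$-regular instance, for $b\ne y$, $S\sim P^s$ with $s\ge1$, and $P$-almost every $z$,
$$\mathbb E\,v_{yb}(S)\ge\frac23\min\Bigl\{1,\frac{\sqrt s\,\Delta}K\Bigr\}-\frac{2K}{\sqrt s},\qquad\mathbb E\bigl|v_{yb}(S\cup\{z\})-v_{yb}(S)\bigr|\le\frac{8K^2}{\sqrt s}.$$

*Proof.* By (R1), $\Pr[G_b(S)>0]\ge\Phi(\sqrt s\Delta/K)-K/\sqrt s$. Concavity gives $2\Phi(u)-1\ge\frac23\min\{1,u\}$ for $u\ge0$, and the first bound follows.

Under the coupling of (R2), the two runs vote alike unless $G_b$ changes by more than $K/s$ or $|G_b(S)|\le K/s$. By (R1), the latter event has probability at most
$$\frac{2K}{\sqrt s}+\frac{2K}s\cdot\frac{K\sqrt s}{\sqrt{2\pi}}\le\frac{3K^2}{\sqrt s}.$$
The votes therefore differ with probability at most $4K^2/\sqrt s$, and they differ by at most 2. Jensen's inequality over the seeds gives the second bound. ∎

**Lemma A.3 (Two instances).** Consider two instances with different top classes. Suppose each has a randomized attack that overwrites at most $E$ positions in expectation, and that the defense's view has the same law under the two attacks. If the defense succeeds with probability at least $2/3$ on both instances under all attacks of size $r$, then $r\le6E$.

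*Proof.* Under the given attacks, the average of the two success probabilities is at most $1/2$. Cancel an attack whenever it would exceed $r$ positions. By Markov's inequality, this happens with probability at most $E/r$. Hence $2/3\le1/2+E/r$. ∎

### A.2. Proof of Lemma 3.2

Each relevant $W$ has $\pi_W\ge1/2$. Each estimate is therefore an average of $B$ independent terms that lie in an interval of length at most $4k$.

The estimate $\hat q(W)$ is unbiased. If $\hat v$ were replaced by $v$, then $\hat I_i(W)$ would be unbiased too, because $\Pr[i\in S_j\subseteq W]=p\pi_W$. For each fixed training set, $\mathbb E|\hat v-v|\le(16n)^{-1/2}=\xi/4$. So the bias of $\hat I_i(W)$ is at most $\xi/2$.

By Hoeffding's inequality, an estimate deviates from its mean by more than $\xi/2$ with probability at most $2\exp(-B/(32k^2n))\le2\beta/(m^28^N)$. There are at most $N$ rounds, $m^2/2$ pairs, $2^N$ sets and $N+1$ estimates per set. Since $N(N+1)\le4^N$, a union bound completes the proof. ∎

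### A.3. Proof of Theorem 3.3

Let $T$ be the set of the $r$ changed positions. Primes denote quantities computed on $D'$. They agree with the unprimed quantities on sets disjoint from $T$.

**Step 1: small influence implies an accurate lead.** Let $W$ omit at most $R$ indices. In both cases of the theorem $r\le R$, so $W\setminus T$ omits at most $R+r\le k/2$ indices. Apply Lemma A.1 on $D'$ to pass from $W$ to $W\setminus T$, and on $D$ to pass from $[N]$ to $W\setminus T$. Since $q'(W\setminus T)=q(W\setminus T)$, we obtain
$$|\hat q'(W)-q|\le\xi+2pr\,J'(W)+2p(R+r)\tau.\tag{1}$$

For the exhaustive audit, $[N]\setminus T$ is a candidate, and $J'([N]\setminus T)\le2\tau$ by Lemma A.1. The selected set thus has $J'(W)\le2\tau+2\xi$. With $pr\le pR\le1/4$, the right side of (1) is at most $2\tau+2\xi$.

If $r=0$, the claim for the greedy audit follows from (1) directly. For the rest of the proof, consider the greedy audit with $r\ge1$. Then $k\ge20$, $pr\le1/20$ and
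$$R\ge k/5\ge4r+4r\ln(1/\xi).\tag{2}$$

**Step 2: the greedy audit reaches a set of small influence.** We claim that $J'(W_s)\le8(\tau+\xi)$ for some $s<R$. Suppose not.

Define the damage of a subset and its averages by
$$g(S)=|v'(S)-v'(S\setminus T)|,\qquad\delta(W)=\mathbb E_{S\sim W}\,g(S),\qquad\delta_i(W)=\mathbb E_{S\sim W\setminus\{i\}}\,g(S\cup\{i\}).$$
Lemma A.1, applied on $D'$ with $A=T\cap W$, gives
$$\delta(W)\le2pr\,J'(W).\tag{3}$$
We use the potential
$$u_s=\mathbb E_{S\sim[N]}\bigl[\mathbf 1\{S\subseteq W_s\}\,g(S)\bigr]=(1-p)^s\delta(W_s)\ge0.$$
Since $g\le2$ and $g$ vanishes on sets disjoint from $T$, we have $u_0\le2pr$. If step $s$ removes index $i$, then
$$u_s-u_{s+1}=(1-p)^s\,p\,\delta_i(W_s)\ge0.\tag{4}$$

Call the step *clean* if $i\notin T$. Consider a clean step, and write $W=W_s$ and $J=J'(W)$. Pass from $S\cup\{i\}$ to $(S\setminus T)\cup\{i\}$, then to $S\setminus T$, and then to $S$. The triangle inequality gives
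$$I'_i(W)\le\delta_i(W)+I_i(W\setminus T)+\delta(W\setminus\{i\}).$$
We bound three of these terms.

- The greedy choice and the accuracy of the run give $I'_i(W)\ge J-2\xi$.
- Lemma A.1 on $D$ gives $I_i(W\setminus T)\le2\tau$.
- Conditioning on $i\notin S$ and using (3) gives $\delta(W\setminus\{i\})\le2\delta(W)\le4prJ\le J/4$.

Since $J>8(\tau+\xi)$, it follows that $\delta_i(W)\ge\frac34J-2(\tau+\xi)\ge J/2$. Substituting in (4), every clean step satisfies
$$u_s-u_{s+1}\ge(1-p)^s\,\frac{pJ}2\ge\max\Bigl\{\frac{u_s}{4r},\ 2p\xi\Bigr\}.$$
The first bound in the maximum uses (3). The second uses $(1-p)^s\ge1/2$ and $J\ge8\xi$.

At most $r$ steps remove an index of $T$. By (2), at least $\lceil4r\ln(1/\xi)\rceil+2r$ steps are clean. The potential never increases, so after the first $\lceil4r\ln(1/\xi)\rceil$ clean steps it is at most $2pr\xi$. The next $2r$ clean steps lower it by at least $4pr\xi$. This makes it negative, a contradiction.

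**Step 3: conclusion.** By Step 2 and accuracy, the selected set has $J'(W)\le8\tau+10\xi$. With $pr\le1/20$ and $p(R+r)\le3/10$, inequality (1) gives
$$|\hat q'(W)-q|\le\xi+\tfrac1{10}(8\tau+10\xi)+\tfrac35\tau\le2(\tau+\xi).\qquad∎$$

### A.4. Proof of Theorem 3.4

Suppose that the run on $D$ is accurate and that round $n^*$ certifies a class $y$. Accuracy gives, in each round and for every $b\ne y$,
$$L_n(y)\le q_{yb}-2(\tau_{yb}+\xi).$$

Let $D'$ differ from $D$ in at most $\mathrm{Cert}$ positions. The budget allowed by Theorem 3.3 does not increase with $n$, so that theorem applies in all rounds $n\le n^*$. In any accurate run on $D'$, the audited lead of $y$ over each rival in these rounds is therefore at least $L_n(y)$.

For $n<n^*$, no rival leads $y$ by more than $\theta_n$, so no rival wins. In round $n^*$, the class $y$ wins. Hence every accurate run on $D'$ returns $y$. This includes the given run on $D$ itself. Applying Lemma 3.2 to $D$ and to $D'$ proves the theorem. ∎

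### A.5. Proof of Theorem 4.2

We use the following inequality of Hoeffding (1963). Let $U$ be a U-statistic of degree $s$ on $N'$ i.i.d. examples, whose kernel takes values in an interval of length 2. Then each of the events $U-\mathbb EU\ge\xi$ and $U-\mathbb EU\le-\xi$ has probability at most $\exp(-\lfloor N'/s\rfloor\xi^2/2)$.

Fix a round and $b\ne y$. Conditioning on $|S|=s$ expresses $q_{yb}$ as a mixture of U-statistics with kernel $v_{yb}$. Given $z_i$, it likewise expresses $I_{yb,i}([N])$ as a mixture of U-statistics on the other $N-1$ examples, with kernel $|v_{yb}(S\cup\{z_i\})-v_{yb}(S)|$.

In both mixtures, $\mathbb E(s-n)^2\le n+p^2$. Sizes outside $[n/2,3n/2]$ thus have total weight at most $5/n\le5\xi$. For sizes inside this interval, $\lfloor(N-1)/s\rfloor\ge k/4$. Each such U-statistic therefore deviates by $\xi$ in the unfavorable direction with probability at most
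$$\exp\bigl(-N/(8n^2)\bigr)\le\beta/(2mN^3).$$
There are at most $2mN^3$ choices of round, rival, size and statistic. With probability at least $1-\beta$, none of these deviations occurs.

On this event, Lemma A.2 gives, in every round and for every $b\ne y$,
$$q_{yb}\ge\frac25\min\Bigl\{1,\frac{\sqrt n\Delta}K\Bigr\}-(3K+1+10)\xi,\qquad\tau_{yb}\le(12K^2+1+10)\xi.$$
Here the terms $\xi$ account for the deviations, and the terms $10\xi$ for the excluded sizes.

With probability at least $1-2\beta$, this event holds and the run is also accurate. Then
$$L_n(y)\ge\min_{b\ne y}(q_{yb}-2\tau_{yb})-8\xi\ge\frac25\min\Bigl\{1,\frac{\sqrt n\Delta}K\Bigr\}-\frac{68K^2}{\sqrt n}.$$
So $L_n(y)\ge-\theta_n$ in every round. If $n\ge350^2K^4/\Delta$, the first term on the right is at least $140K^2/\sqrt n$, and so $L_n(y)>\theta_n$.

For large enough $C_K$, the assumption on $\Delta$ gives $n_{\max}\ge2\cdot350^2K^4/\Delta$. Some round $n^*\le2\cdot350^2K^4/\Delta$ then certifies $y$. By Appendix A.4, the run returns $y$. Substituting the bound on $n^*$ into the two formulas for $\mathrm{Cert}$ completes the proof. ∎

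### A.6. Limits of other defenses

We use the Berry–Esseen theorem in the following form. For an average of $n$ i.i.d. centered variables that are bounded by $H$ and have standard deviation $\sigma$, the normal approximation to the distribution function has error at most $H/(\sigma\sqrt n)$.

Two of the constructions use real-valued examples with density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$. This density has mean 0 and variance $1/3-2/\pi^2>1/9$. Let $\bar\zeta_n$ be the mean of $n$ independent draws. By the Cauchy–Schwarz inequality,
$$\int\bigl(\sqrt{f(u+h)}-\sqrt{f(u)}\bigr)^2du\le h^2\int\bigl((\sqrt f)'\bigr)^2=\frac{\pi^2h^2}4.$$
The left side is a squared Hellinger distance. It is subadditive over products, and its square root bounds total variation. Therefore
$$\mathrm{TV}(\bar\zeta_n,\bar\zeta_n+h)\le\frac\pi2|h|\sqrt n.\tag{5}$$

#### A.6.1. Proof of Theorem 4.4

Let each example be a label in $\{1,2\}$, and let $F_c$ be the empirical frequency of class $c$. In instance $y\in\{1,2\}$, label $y$ has probability $(1+\Delta)/2$. Each $G_b$ is an average of variables with mean at least $\Delta$, standard deviation in $[1/3,1]$ and range of length at most 2. One more example changes it by at most $2/n$. Both instances are thus 10-regular, and they share the same learner.

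The attack flips each label $y$ independently with probability $\Delta/(1+\Delta)$. It makes $N\Delta/2$ changes in expectation and yields i.i.d. uniform labels in both instances. Lemma A.3 gives $r\le3N\Delta$. ∎

#### A.6.2. Proof of Theorem 4.5

*Part 1.* Draw the examples from $f$. For $w\in\{+1,-1\}$, let the learner compute
$$u(S)=\operatorname{mean}(S)+w\max\{0,\ \Delta/2-1/|S|\}$$
and output $F_1=u$, $F_2=-u$ and $F_b=-1$ for $b\ge3$. The top class is 1 for $w=+1$ and 2 for $w=-1$, with gap $\Delta$.

The mean of $u$ is within $1/n$ of $w\Delta/2$. This adds at most $2/\sqrt n$ to the Berry–Esseen error $3/\sqrt n$. One more clean example changes each $G_b$ by at most $6/n$. So both instances are 10-regular.

Consider a part of size $n_j$. If $n_j\le2/\Delta$, its value $u$ has exactly the law of $\bar\zeta_{n_j}$. Otherwise, by (5), the total variation distance between the two laws is at most
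$$\frac\pi4\Delta\sqrt{n_j}\le\frac{\pi}{4\sqrt2}\,\Delta^{3/2}n_j.$$

Overwriting one example of a part sets its value $u$ to any desired number. Independently for each part, the attack uses a maximal coupling to give $u$ the law of $\bar\zeta_{n_j}$. The logits then have the same joint law in both instances, and the expected number of changes is at most $\frac\pi{4\sqrt2}N\Delta^{3/2}$. Lemma A.3 gives $r\le4N\Delta^{3/2}$.

*Part 2.* Let $n=\lceil36K^2/\Delta\rceil$, and train one model on each of $k=\lfloor N/n\rfloor$ parts. By Lemma A.2, the $\pm1$ votes for $y$ against $b$ have mean at least $2/\sqrt n$. They are independent, so their sum exceeds $k/\sqrt n$ except with probability $e^{-k/(2n)}$. This is at most $\beta/m$ for large enough $C_K$.

One poison lowers each such sum by at most 2. Every budget below half of the smallest sum is therefore certified. With probability at least $1-\beta$, this includes all $r\le k/(2\sqrt n)$, and $k/(2\sqrt n)\ge c_KN\Delta^{3/2}$. ∎

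#### A.6.3. Proof of Theorem 4.6

We may assume $1\le r\le N$. Indeed, with budget $N$ the attack in Appendix A.6.1 is never cancelled, so no defense tolerates $N$ poisons.

*Part 1.* Draw the examples from $f$, let $u=\operatorname{mean}(S)$, and set
$$F_1=\Delta,\qquad F_2=u,\qquad F_3=-u,\qquad F_b=u-1\quad(b\ge4).$$
This instance is 10-regular with top class 1 and gap $\Delta$. Let $V_c$ be the fraction of models that rank $c$ first. Classes $b\ge4$ are always ranked below class 2, so $V_1+V_2+V_3=1$.

We claim that class 1 loses whenever $V_1<1/4$.

- If $V_2\le V_1$ or $V_3\le V_1$, the other of classes 2 and 3 has an absolute majority. It leads every round and wins.
- Otherwise $V_2,V_3>V_1$. The counts do not change while classes 1, 2 and 3 all survive, so class 1 is dropped no later than either of the other two.

The attack overwrites $r$ uniformly random positions with the value $2N$. A model containing one of them has $u>1$ and ranks class 2 first. A training set of size $n$ avoids all of them with probability at most $e^{-rn/N}$. In that case it ranks class 1 first with probability
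$$\Pr[\bar\zeta_n+\Delta\ge0]-\Pr[\bar\zeta_n-\Delta\ge0]\le\pi\Delta\sqrt n,$$
by (5). Hence
$$\mathbb EV_1\le\max_{n>0}\pi\Delta\sqrt n\,e^{-rn/N}=\pi\Delta\sqrt{N/(2er)}.$$
By Markov's inequality, class 1 wins with probability at most $4\,\mathbb EV_1$. Requiring this to be at least $2/3$ gives $r\le(18\pi^2/e)N\Delta^2\le66N\Delta^2$.

*Part 2.* Let $P$ be uniform on $[0,1]$. Choose $y\in[m]$ uniformly, and choose $r$ *triggers* independently from $P$. On the empty set, or on a set containing a trigger, the learner outputs i.i.d. Gaussian logits. On any other set of size $n$, it outputs
$$F_y=\Delta,\qquad F_b=Z_b/\sqrt n\quad(b\ne y),$$
where the $Z_b$ are fresh jointly Gaussian variables with mean 0, variance 1 and common correlation $\rho_n$.

The triggers have $P$-measure zero, so $G_b$ is exactly $\mathcal N(\Delta,1/n)$ on clean data. This gives (R1). For (R2), use the same $Z_b$ in both runs. The change is then at most $|Z_b|/(2n^{3/2})$, which exceeds $10/n$ with probability at most $1/n$. The instance is thus 10-regular for any choice of the $\rho_n$.

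Let $n\le n_1:=1/(36\Delta^2)$. The probability that $y$ is ranked first is $\Pr[\max_bZ_b<\Delta\sqrt n]$, which is continuous in $\rho_n\in[0,1/2]$.

- At $\rho_n=0$ it is at most $\Phi(1/6)^{m-1}\le3^{-(m-1)/2}\le1/m$.
- At $\rho_n=1/2$, write $Z_b=(X_b-X_y)/\sqrt2$ with $X_1,\dots,X_m$ i.i.d. standard normal. The probability is then at least $\Pr[X_y\text{ is largest}]=1/m$.

Choose $\rho_n$ so that it equals $1/m$. By symmetry among the other classes, the top-ranked class is then uniform on $[m]$. For $n>n_1$, set $\rho_n=0$.

The attack writes the triggers into a uniformly random set $T$ of $r$ positions. The resulting dataset is i.i.d. uniform and independent of $(y,T)$. Compare the true execution with one in which every training run returns an independent uniform class. In the latter, the queries and the output are independent of $(y,T)$, so the output is correct with probability $1/m\le1/3$.

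The two executions can be coupled to agree until some query of size greater than $n_1$ avoids $T$. This happens with probability at most $Me^{-rn_1/N}$. Averaging the tolerance guarantee over $y$ and the triggers gives $2/3\le1/3+Me^{-rn_1/N}$. Thus $r\le36N\Delta^2\ln(3M)$.

*Part 3.* By (R1), a model trained on $n$ clean examples fails to rank $y$ first with probability at most $m\bigl(\Phi(-\sqrt n\Delta/K)+K/\sqrt n\bigr)$. This is at most $1/12$ for $n=\lceil C'/\Delta^2\rceil$, where $C'$ depends on $K$ and $m$. Train one model on each of $k=\lfloor N/n\rfloor$ disjoint parts.

By Markov's inequality, with probability at least $2/3$ fewer than $k/4$ models fail. After at most $k/4$ poisons, $y$ still has an absolute majority of the first-place votes, so it wins every run-off. Finally, $k/4\ge cN\Delta^2$ when $N\Delta^2\ge C$. ∎
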